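\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}

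\title{Signal Estimation in Gaussian Noise for Arbitrarily Correlated Gaussian Codebooks: Theory and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a codeword observed in white Gaussian noise. Merhav, Guo and Shamai found the limiting free energy, and the phase transitions of the minimum mean square error (MMSE), for three random code ensembles. In the first part of this paper we prove a single formula for every ensemble whose symbols are independent centered Gaussian fields over a finite message set, identically distributed within each of a fixed number of segments. The message distribution and the correlations between codewords are arbitrary. The formula expresses the free energy and the mutual information through a Gaussian channel that contains no random codebook. At block length $n$ and bounded signal--to--noise ratio its error is $O(\sqrt n)$, uniformly over the ensembles, and this order cannot be improved. Its minimizer determines the MMSE away from phase transitions. In the second part we recover the three original examples with this error bound, and we obtain limiting formulas for polynomial Gaussian--field codes and for random projections of any stationary ergodic source of finite variance.
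\end{abstract}

\section{Introduction}

A random codebook observed through a noisy channel is a disordered system, in which the messages are the microstates and the posterior is the Gibbs measure. This correspondence, which goes back to Sourlas \cite{Sourlas}, is especially useful in Gaussian noise. There the free energy gives the mutual information, and the I--MMSE relation \cite{GSV} converts the mutual information into the minimum mean square error (MMSE).

Merhav, Guo and Shamai \cite{MGS} followed this route using Derrida's random energy models \cite{Derrida}. For independent codewords on a sphere, they found that the MMSE agrees asymptotically with that of a Gaussian input until the capacity reaches the code rate, and then drops to zero. They also treated a two--level superposition code, whose closed form they checked numerically, and a tree code with two segments. Bustin and Shamai \cite{BS} later derived the MMSE of good superposition codes by information--theoretic arguments, and Dytso {\it et al.}\ \cite{Dytso} bounded the width of such transitions at finite length. The calculations in \cite{MGS} count the codewords at each energy level. They depend on the codewords being independent, or conditionally independent along a tree.

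A codebook with general Gaussian correlations is a random linear projection of a feature vector attached to the message. The closest later work is therefore that on random linear estimation. For signals with i.i.d.\ components, the replica formula of Tanaka \cite{Tanaka} and of Guo and Verd\'u \cite{GV} was proved by Reeves and Pfister \cite{RP} and by Barbier {\it et al.}\ \cite{BMDK,GLM}. There are also proofs for signals generated by random multilayer networks \cite{Gabrie,CX} and for very sparse binary signals \cite{RXZ}. Each of these uses the particular form of the prior. Formulas for more general signals \cite{Reeves}, for Markov sources \cite{Truong} and for nonlinear Gaussian fields \cite{Bereyhi} have been proposed on heuristic grounds.

Here we remove the assumptions on the prior and on the correlations. We require only a finite message set, of any size, and independent Gaussian code symbols of bounded variance that fall into a fixed number of identically distributed segments. Theorem \ref{main} gives the mutual information and the free energy of every such ensemble within $O(\sqrt n)$. This order is optimal already for independent codewords. To our knowledge, no formula of this generality has been proved before, even with error $o(n)$. The usual replica formula is in fact false at this level of generality: its minimization has to be carried out separately for each message.

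Several ingredients of the proof come from earlier work. Removing one measurement at a time, and comparing its conditional law with a Gaussian, is the method of \cite{RP,CCLT}. Exchanging measurements for a direct Gaussian observation is the interpolation method; see \cite{BM}. Using the regularity of the free energy at a point where it touches a smooth function comes from the Hamilton--Jacobi approach of Mourrat and coauthors \cite{Mourrat,CMX}, which allows dependent priors in tensor models when the free energy is assumed to concentrate. We add two things. The first is an optimization over partitions of the message set, which replaces that assumption. It is related in spirit to the use of a little side information in \cite{Montanari}. The second is a variance estimate in two passes, which yields the optimal error.

Section 2 defines the ensembles, and Section 3 describes the physical picture. Section 4 states and proves the general formula. Section 5 contains the examples and the proof that the error order is optimal. Two calculations are deferred to appendices.

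\section{Notation Conventions and Formalization}

\subsection{Notation Conventions}

Vectors are in boldface, $\bx\cdot\by$ is the inner product, and $\be_l$ is the $l$th coordinate vector. Expectation is denoted by $\bE$ and relative entropy by $D(\cdot\|\cdot)$. Logarithms are natural, and
\[
\psi(r)=\tfrac12(r-1-\ln r),\qquad r>0 .
\]
We use two standard variance bounds \cite[Ch.~3]{BLM}. The Gaussian Poincar\'e inequality states that $\Var f(\bG)\le\bE\|\nabla f(\bG)\|^2$ for a standard Gaussian vector $\bG$. The Efron--Stein inequality states that a function $f$ of independent variables satisfies $\Var f\le\sum_i\bE(f-f_i)^2$, whenever $f_i$ does not depend on the $i$th variable.

\subsection{Formalization and Preliminaries}

The message $W$ has distribution $Q$ on a finite set, from which we discard the points of probability zero. The $n$ channel uses are divided into $L$ segments of lengths $n_1,\ldots,n_L\ge1$, and $l(i)$ is the segment containing $i$.

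In a {\it Gaussian ensemble}, the fields $w\mapsto x_i(w)$, $i=1,\ldots,n$, are independent, centered and Gaussian, with
\[
\bE\{x_i(w)x_i(w')\}=K_{l(i)}(w,w'),\qquad K_l(w,w)\le P_x .
\]
The kernels $K_l$ are otherwise arbitrary positive semidefinite matrices. Factoring $K_l(w,w')=\bphi_l(w)\cdot\bphi_l(w')$, we may write
\[
x_i(w)=\ba_i\cdot\bphi_{l(i)}(w)
\]
with independent standard Gaussian vectors $\ba_i$. We call $\bphi_l(w)$ the {\it features} of $w$.

The codebook $\calC=\{\bx(w)\}$ is independent of $W$ and known to the receiver, who observes
\[
\bY=\bX+\bN,\qquad \bX=\bx(W).
\]
The noise is white and Gaussian with variance $1/\beta$. As in \cite{MGS}, the partition function is
\[
Z(\beta|\by)=\sum_wQ(w)\exp\{-\beta\|\by-\bx(w)\|^2/2\}.
\]
We write $\mmse(\beta)=\bE\|\bX-\bE\{\bX|\bY,\calC\}\|^2$. By \cite{GSV}, this is twice the derivative of $I(\bX;\bY|\calC)$ with respect to $\beta$.

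The {\it direct channel} observes the features themselves:
\[
\bY'_l=\sqrt{s_l}\,\bphi_l(W)+\bG_l,\qquad l=1,\ldots,L,
\]
where the $\bG_l$ are independent standard Gaussian vectors. For each message, put
\[
D_w(s_1,\ldots,s_L)=D(P_{\bY'|W=w}\,\|\,P_{\bY'}).
\]
This function depends only on $Q$ and the kernels, and $\bE D_W=I(W;\bY')$.

\section{Physics Background}

The following cavity argument explains the form of the answer. Of this section, the proofs use only the elementary identity (\ref{legendre}).

Take $L=1$, and suppose that the observations made so far determine the features with mean square error $\calE$. The unknown part of a new code symbol is a random projection of the estimation error. If its posterior law is nearly Gaussian, the symbol carries about $\frac12\ln(1+\beta\calE)$ nats. Raising the parameter $s$ of the direct channel by $\gamma$ supplies about $\gamma\calE/2$ nats. These amounts are related by
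\begin{equation}\label{legendre}
\tfrac12\ln(1+\beta\calE)=\min_{\gamma>0}\{\gamma\calE/2+\psi(\gamma/\beta)\},
\end{equation}
with minimizer $\gamma=\beta/(1+\beta\calE)$. One may thus hope to exchange each symbol for $\gamma$ units of direct observation, at a free energy cost of $\psi(\gamma/\beta)$.

There are two obstacles. Near a first--order transition the estimation error does not concentrate, so the Gaussian approximation fails. Also, for a general $Q$, different messages can be in different phases at the same temperature. We shall make each exchange at the minimum of a potential that is optimized over both the direct channel and a partition of the messages. Minimality will control both effects.

\section{Theoretical Derivations}

\subsection{The Free Energy and the MMSE}

Define
\begin{equation}\label{Phi}
\Phi_w(\beta)=\min_{\gamma_1,\ldots,\gamma_L>0}\Big\{D_w(n_1\gamma_1,\ldots,n_L\gamma_L)+\sum_{l=1}^Ln_l\,\psi(\gamma_l/\beta)\Big\},
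\qquad \Phi(\beta)=\bE\,\Phi_W(\beta).
\end{equation}
We will see that every minimizer satisfies $\beta/(1+4\beta P_x)\le\gamma_l\le\beta$.

\begin{theorem}\label{main}
For every $b>0$ and $L\ge1$ there is a constant $C=C(b,L)$ such that every Gaussian ensemble with $L$ segments, $n\ge2$ and $\beta P_x\le b$ satisfies
\begin{equation}\label{mainI}
-C\sqrt n\;\le\; I(\bX;\bY|\calC)-\Phi(\beta)\;\le\; C\ln n
\end{equation}
and
\begin{equation}\label{mainZ}
\bE\Big|\ln Z(\beta|\bY)+\frac n2+\Phi_W(\beta)\Big|\le C\sqrt n .
\end{equation}
\end{theorem}

The constant does not depend on the number of messages, on $Q$, or on the kernels. By (\ref{mainZ}) and Jensen's inequality, the mutual information of the individual codebook also differs from $\Phi(\beta)$ by $O(\sqrt n)$ in mean absolute value.

To describe the MMSE, choose a minimizer $(\gamma_l(w,\beta))_l$ in (\ref{Phi}) for each $w$, and let
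\[
\Gamma(\beta)=\sum_l\frac{n_l}{n}\,\bE\,\gamma_l(W,\beta).
\]

\begin{corollary}\label{cormmse}
Let $0<\beta_0\le\beta\le\beta_1$ and $0<h\le\beta_0/2$. For every Gaussian ensemble with $n\geq 2$,
\[
\frac{\beta-\Gamma(\beta+h)}{\beta^2}-\frac{C}{h\sqrt n}\le\frac{\mmse(\beta)}{n}\le\frac{\beta-\Gamma(\beta-h)}{\beta^2}+\frac{C}{h\sqrt n},
\]
where $C$ depends only on $\beta_0,\beta_1,P_x$ and $L$.
\end{corollary}

\begin{proof}
Put $T=1/\beta$. The derivative of $I(\bX;\bY|\calC)-\frac n2\ln\beta$ with respect to $T$ is $\frac12[n\beta-\beta^2\mmse(\beta)]$. This is half the Fisher information of $\bY$ given $\calC$, so it is nonincreasing in $T$. The function $\Phi-\frac n2\ln\beta$ is an average of minima of affine functions of $T$. It is therefore concave, with supergradient $n\Gamma/2$. The two concave functions differ by $O(\sqrt n)$. Compare their difference quotients between $1/\beta$ and $1/(\beta\pm h)$.
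\end{proof}

Away from its jumps, $\Gamma$ thus approximates the Fisher information per symbol. This is the quantity interpreted in \cite[Sec.~4]{MGS} as a generalized inverse temperature.

\subsection{Intermediate Systems}

In the proof of Theorem \ref{main}, $C$ denotes constants that depend only on $b$ and $L$. Multiply the features and the noise by $\sqrt\beta$, so that the noise has unit variance and $\|\bphi_l(w)\|^2\le b$. Put $r_0=1/(1+4b)$.

For $A\subseteq\{1,\ldots,n\}$ and $\bt\in[0,\infty)^L$, the system $(A,\bt)$ observes the symbols $(\ba_i,Y_i)$, $i\in A$, and the vectors $t_l\bphi_l(W)+\bG_l$. With $\bv_l=\bphi_l(w)-\bphi_l(W)$, its information density is
\begin{equation}\label{F}
\begin{split}
F^A(\bt)=-\ln\sum_wQ(w)\exp\Big\{&\sum_{i\in A}\big[N_i\,\ba_i\cdot\bv_{l(i)}-\tfrac12(\ba_i\cdot\bv_{l(i)})^2\big]\\
&+\sum_l\big[t_l\,\bG_l\cdot\bv_l-\tfrac12t_l^2\|\bv_l\|^2\big]\Big\}.
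\end{split}
\end{equation}
Let $I^A_w(\bt)=\bE\{F^A(\bt)|W=w\}$, and let $I^A(\bt)=\bE F^A(\bt)$ be the mutual information. We omit $A$ when it is fixed. Write $\langle\cdot\rangle$ for the posterior average over $w$. Let $\bxi_l=-\langle\bv_l\rangle$ be the estimation error of $\bphi_l(W)$ and $\Sigma_l$ its posterior covariance, and put
\[
\calE_l=\bE\|\bxi_l\|^2\le b,\qquad \theta_l=\bE\tr\Sigma_l^2 .
\]

Differentiating (\ref{F}), with $\partial_l=\partial/\partial t_l$, gives
\begin{equation}\label{d1}
\partial_lF=t_l\|\bxi_l\|^2+\eta_l,\qquad
\partial_l^2F\le\langle\|\bv_l\|^2\rangle\le4b,\qquad
\nabla_{\bG_l}F=t_l\bxi_l,
\end{equation}
where $\eta_l=\bG_l\cdot\bxi_l+t_l\tr\Sigma_l$. The Jacobian of $\bxi_l$ with respect to $\bG_l$ is $-t_l\Sigma_l$. Thus $\eta_l=\bG_l\cdot\bxi_l-\operatorname{div}\bxi_l$, and Gaussian integration by parts yields
\begin{equation}\label{d2}
\bE\{\eta_l|W\}=0,\qquad \bE\eta_l^2=\calE_l+t_l^2\theta_l .
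\end{equation}
We also have
\begin{equation}\label{d3}
0\le\partial_lI_w\le4bt_l,\qquad \partial_lI=t_l\calE_l,\qquad \partial_l\calE_l=-2t_l\theta_l .
\end{equation}
The first two relations follow from (\ref{d1}) and (\ref{d2}). The third is the standard formula for the derivative of the MMSE \cite[Sec.~3.1]{RPsurvey}, applied conditionally on the other observations.

The contribution of a symbol $i\in A$ is
\begin{equation}\label{ell}
\ell_i(\bt)=F^A(\bt)-F^{A\setminus i}(\bt)=\ln\frac{\varphi(N_i)}{f_{\bt}(Y_i)} .
\end{equation}
Here $\varphi$ is the standard normal density, and $f_{\bt}$ is the conditional density of $Y_i$ given $\ba_i$ and the observations of $(A\setminus i,\bt)$. The bound $f_{\bt}\le\varphi(0)$ and Jensen's inequality give
\[
-\tfrac12N_i^2\le\ell_i\le\big\langle\tfrac12(\ba_i\cdot\bv_{l(i)})^2-N_i\,\ba_i\cdot\bv_{l(i)}\big\rangle ,
\]
where the posterior is that of $A\setminus i$ and is independent of $(\ba_i,N_i)$. Since $\bE\{\ell_i|W\}$ is an average of relative entropies, it follows that
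\begin{equation}\label{ellbd}
0\le\bE\{\ell_i|W\}\le2b,\qquad \bE|\ell_i|^3\le C .
\end{equation}

Finally, let $\Delta_l(\bt)$ be the increase in mutual information when a new symbol of segment $l$ is added to the system. It is the conditional differential entropy of the new output minus that of the noise, so it is nonincreasing in each $t_j$. The next lemma is the quantitative form of the cavity argument. Its proof is in Appendix A.

\begin{lemma}\label{cavity}
For every system and every $r\in[r_0/4,4]$,
\[
0\le\psi(r)+\frac r2\calE_l-\Delta_l\le C\Big[\bE\big(1+\|\bxi_l\|^2-1/r\big)^2+\theta_l\Big].
\]
\end{lemma}

\subsection{The Potential}

For an integer vector $\bk$ with $0\le k_l\le n_l$, let $A_{\bk}$ be the set of symbols left after deleting the last $k_l$ symbols of each segment. Put
\[
r_l=t_l^2/k_l,\qquad p_{\bk}(\bt)=\sum_lk_l\,\psi(r_l).
\]
When $k_l=0$ we fix $t_l=0$ and $r_l=1$. For $k_l\ge1$,
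\begin{equation}\label{dp}
\partial_lp_{\bk}=t_l(1-1/r_l),\qquad \partial_l^2p_{\bk}=1+1/r_l .
\end{equation}
The functions $I_w^A+p_{\bk}$ and $I^A+p_{\bk}$ attain their minima. By (\ref{d3}) and (\ref{dp}), every minimizer has $r_l\in[r_0,1]$ for all $l$. Let $\calR$ be the larger box in which $r_l\in[r_0/4,4]$ for all $l$.

\begin{lemma}\label{gap}
For any $A$ and $\bk$, let $g$ be either $I_w^A+p_{\bk}$ or $I^A+p_{\bk}$, minus its minimum. Then $|\partial_lg|\le C\sqrt g$ on $\calR$ whenever $k_l\ge1$. Consequently $\sqrt g$ is $C$--Lipschitz on $\calR$.
\end{lemma}

\begin{proof}
We have $|\partial_lg|\le C\sqrt{k_l}$ on $\calR$, and $\partial_l^2g\le C$ wherever $r_l\ge r_0/16$. Move $t_l$ by $-\partial_lg/M$. For a sufficiently large constant $M$, the move stays in the latter region and $\partial_l^2g\le M$ there. Hence $0\le g-(\partial_lg)^2/(2M)$.
\end{proof}

For a nonempty set $B$ of messages, let $Q_B$ be $Q$ conditioned on $B$. Write $I^A(\bt|B)$ and $I^A_w(\bt|B)$ for the quantities computed with the prior $Q_B$. Then
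\begin{equation}\label{restrict}
I_w^A(\bt)\le I_w^A(\bt|B)+\ln\frac1{Q(B)}\quad(w\in B),\qquad
I^A(\bt|B)\le\bE\{I^A_W(\bt)|W\in B\}.
\end{equation}
The first inequality follows by restricting the sum in (\ref{F}) to $B$. The second holds because the true output law minimizes the average relative entropy from the conditional output laws.

The potential is the following minimum over partitions $\Pi$ of the message set:
\begin{equation}\label{Psi}
\Psi_{\bk}(Q)=\min_\Pi\sum_{B\in\Pi}Q(B)\Big[\ln\frac1{Q(B)}+\min_{\bt}\big\{I^{A_{\bk}}(\bt|B)+p_{\bk}(\bt)\big\}\Big].
\end{equation}
By (\ref{restrict}), the trivial partition is optimal at $\bk=\boldsymbol 0$, so $\Psi_{\boldsymbol 0}(Q)=I(\bX;\bY|\calC)$. Let
\[
\Phi_{w,\bk}=\min_{\bt}\{I_w^{A_{\bk}}(\bt)+p_{\bk}(\bt)\},
\]
computed with the prior $Q$. At $\bn=(n_1,\ldots,n_L)$ this equals $\Phi_w(\beta)$, with $r_l=\gamma_l/\beta$.

\begin{lemma}\label{part}
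We have $\bE\Phi_{W,\bk}\le\Psi_{\bk}(Q)$. For every nonempty set $B$ of messages,
\[
\Psi_{\bk}(Q_B)\le\bE\{\Phi_{W,\bk}|W\in B\}+C\ln n .
\]
\end{lemma}

\begin{proof}
For the first claim, apply the first inequality of (\ref{restrict}) in each cell. For the second, take a minimizer for each $w\in B$ and round each $t_l^2$ up to an integer. This increases $I_w$ by at most $2bL$, and it does not increase $p_{\bk}$. Partition $B$ according to the rounded vector. There are at most $n^L$ cells, so the partition has entropy at most $L\ln n$. Now apply the second inequality of (\ref{restrict}) in each cell.
\end{proof}

Call a prior {\it $\bk$--pure} if the trivial partition attains the minimum in (\ref{Psi}). Refining the cells of any partition $\Pi$ shows that, for every $\bk'$,
\[
\Psi_{\bk'}(Q)\le\sum_{B\in\Pi}Q(B)\Big[\ln\frac1{Q(B)}+\Psi_{\bk'}(Q_B)\Big].
\]
If $\Pi$ is optimal for $\bk$, then each $Q_B$ is $\bk$--pure, and equality holds for $\bk'=\bk$. It follows that {\it an inequality $\Psi_{\bk'}\le\Psi_{\bk}+c$ holds for all priors once it holds for all $\bk$--pure priors.}

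\subsection{Exchanging One Symbol}

Call segment $j$ {\it active} if $k_j<n_j$. We move from $\boldsymbol 0$ to $\bn$ in steps $\bk\to\bk^+=\bk+\be_l$, always choosing an active segment $l$ with the smallest count $k=k_l$. Then every count is at most $k+1$, and every active count is $k$ or $k+1$. Each value of $k$ occurs in at most $L$ steps.

Keeping the partition and the ratios $r_j\in[r_0,1]$ fixed, we see from (\ref{d3}) and (\ref{ellbd}) that
\begin{equation}\label{trivial}
|\Psi_{\bk^+}-\Psi_{\bk}|\le C .
\end{equation}
The next two lemmas improve this in the two directions.

\begin{lemma}\label{up}
If $k\ge1$, then $\Psi_{\bk}\le\Psi_{\bk^+}+C/k$.
\end{lemma}

\begin{proof}
Assume that $Q$ is $\bk^+$--pure, and work with $A=A_{\bk^+}$. Let $\bt^*$ minimize $I+p_{\bk^+}$, and put $r=(t_l^*)^2/(k+1)$. Stationarity gives $1+\calE_l(\bt^*)=1/r$.

Obtain $\bt$ from $\bt^*$ by lowering $t_l^2$ to $kr$. Then $\|\bt-\bt^*\|\le C/\sqrt k$, so Lemma \ref{gap} gives
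\[
t_l\Big|1+\calE_l(\bt)-\frac{k+1}{kr}\Big|\le \frac C{\sqrt k}.
\]
Hence $\calE_l(\bt)\le\calE_l(\bt^*)+C/k$. By (\ref{d3}), $I(\bt)\le I(\bt^*)-r\calE_l(\bt^*)/2$. By Lemma \ref{cavity}, $\Delta_l(\bt)\le\psi(r)+r\calE_l(\bt)/2$. Therefore
\[
\Psi_{\bk}\le I(\bt)+\Delta_l(\bt)+p_{\bk}(\bt)\le I(\bt^*)+p_{\bk^+}(\bt^*)+C/k=\Psi_{\bk^+}+C/k .\qedhere
\]
\end{proof}

\begin{lemma}\label{down}
If $k\ge100\sqrt n/r_0$, then $\Psi_{\bk^+}\le\Psi_{\bk}+C\big[k^{-1/2}+(\sqrt n/k)^{9/8}\big]$.
\end{lemma}

\begin{proof}
Assume that $Q$ is $\bk$--pure. Put $p=p_{\bk}$ and $\epsilon=\sqrt n/k\le1$. Let $\bt^*$ minimize $I^{A_{\bk}}+p$, with ratios $r_j^*$. Every point used in Steps 1--4 differs from $\bt^*$ only in active coordinates, and by at most $5n^{1/4}$. By the assumption on $k$, these points lie in $\calR$.

Call $A$ a {\it neighbor} if it is obtained from $A_{\bk}$ by deleting one or two symbols. For a neighbor and an active segment $j$, define the defect
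\[
\delta_j(\bt)=\psi(r_j)+\frac{r_j}2\calE_j(\bt)-\Delta_j(\bt)\ge0,\qquad r_j=t_j^2/k_j .
\]
Our aim is to find a point close to $\bt^*$ at which the defect $\delta_l$ of $A_{\bk^+}$ is small.

\medskip\noindent{\it Step 1: consequences of minimality.}
Fix a neighbor. By (\ref{ellbd}), its functions $I_w$ differ from those of $A_{\bk}$ by at most $4b$. So $\bt^*$ minimizes $I+p$ up to $C$. Purity and Lemma \ref{part} give, in addition,
\[
\bE\big\{(I_W+p)(\bt^*)-\min(I_W+p)\big\}\le C\ln n .
\]
Applying Lemma \ref{gap} to $I+p$ and to each $I_w+p$, we obtain
\begin{align}
|1+\calE_j(\bt)-1/r_j|&\le C(1+\|\bt-\bt^*\|)/\sqrt k,\label{mean}\\
\bE\big[\partial_j(I_W+p)(\bt)\big]^2&\le C(\ln n+\|\bt-\bt^*\|^2).\label{msg}
\end{align}

\medskip\noindent{\it Step 2: the defect is controlled by a variance.}
Let $n^{1/8}\le h\le n^{1/4}$ and $\|\bt-\bt^*\|\le4h$, and put
\[
V=\max_\pm\,\bE\Var\{F(\bt\pm h\be_j)-F(\bt)\,|\,W\}.
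\]
By (\ref{d1}) and (\ref{dp}), $\partial_j^2(F+p)\le C$ on $\calR$ for every realization. Consequently
\[
|\partial_j(F+p)(\bt)|\le Ch+\frac1h\max_\pm|(F+p)(\bt\pm h\be_j)-(F+p)(\bt)| .
\]
Integrating (\ref{msg}) shows that the conditional mean of each increment, given $W$, has $L^2$ norm at most $Ch^2$. Thus $\bE[\partial_j(F+p)]^2\le C(h^2+V/h^2)$. On the other hand,
\[
\partial_j(F+p)=t_j(1+\|\bxi_j\|^2-1/r_j)+\eta_j ,
\]
and $t_j^2\ge k/C$. Equation (\ref{d2}) and Lemma \ref{cavity} now give
\begin{equation}\label{defect}
\delta_j(\bt)\le C\Big[\frac{h^2+V/h^2}{k}+\theta_j(\bt)\Big].
\end{equation}

Let $\bE_G$ denote the average over $\bG_1,\ldots,\bG_L$ alone. Every coordinate satisfies $t_m^2\le4(k+1)$. By (\ref{d1}) and the Poincar\'e inequality, $\bE(F-\bE_GF)^2\le\sum_mt_m^2\calE_m\le Ck$. Given $W$, apply the Efron--Stein inequality to the increment of $\bE_GF$, as a function of the independent pairs $(\ba_i,N_i)$. This yields
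\begin{equation}\label{ES}
V\le Ck+C\max_\pm\sum_{i\in A}\bE\big[\bE_G\ell_i(\bt\pm h\be_j)-\bE_G\ell_i(\bt)\big]^2 .
\end{equation}

\medskip\noindent{\it Step 3: first pass.}
By (\ref{ellbd}) and (\ref{ES}), $V\le Cn$. Taking $h=n^{1/4}$ in (\ref{defect}), we get
\[
\delta_j(\bt)\le C(\epsilon+\theta_j(\bt))\qquad\text{for }\|\bt-\bt^*\|\le4n^{1/4}.
\]
In the same range $|r_j-r_j^*|\le C\sqrt\epsilon$, so (\ref{mean}) gives
\[
\Delta_j+\delta_j=-\tfrac12\ln r_j+\tfrac{r_j}2(1+\calE_j-1/r_j)=-\tfrac12\ln r_j^*+O(\sqrt\epsilon).
\]
We claim that, for every neighbor and every active $j$,
\begin{equation}\label{flat}
\big|\Delta_j(\bt)+\tfrac12\ln r_j^*\big|\le C\sqrt\epsilon\qquad\text{for }\|\bt-\bt^*\|\le2n^{1/4}.
\end{equation}
The upper bound on $\Delta_j$ follows from $\delta_j\ge0$. For the lower bound, note that $\calE_j$ can decrease by at most $b$. By (\ref{d3}), some $\bt'=\bt+x\be_j$ with $0\le x\le1$ has $\theta_j(\bt')\le C/\sqrt k\le C\sqrt\epsilon$. Then $\delta_j(\bt')\le C\sqrt\epsilon$. Since $\Delta_j(\bt)\ge\Delta_j(\bt')$, the claim follows.

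\medskip\noindent{\it Step 4: second pass.}
Now take $A=A_{\bk^+}$ and $i\in A$. Then $A\setminus i$ is a neighbor and $l(i)$ is active. Consider two points $\bt,\bt'$ within $2n^{1/4}$ of $\bt^*$ that differ only in coordinate $l$, with $t_l<t_l'$.

Couple the two direct observations so that the one at $t_l$ is $t_l/t_l'$ times the one at $t_l'$, plus independent Gaussian noise. The quantities $\bE_G\ell_i$ do not depend on the coupling. By (\ref{ell}),
\[
\lambda:=\ell_i(\bt)-\ell_i(\bt')=\ln\frac{f_{\bt'}(Y_i)}{f_{\bt}(Y_i)} .
\]
Given $\ba_i$ and the observations of both systems $(A\setminus i,\bt)$ and $(A\setminus i,\bt')$, the variable $Y_i$ has density $f_{\bt'}$. Hence $\bE e^{-\lambda}=1$. Also, (\ref{flat}) for the neighbor $A\setminus i$ gives
\[
\bE\lambda=\Delta_{l(i)}(\bt)-\Delta_{l(i)}(\bt')\le C\sqrt\epsilon .
\]
Since $e^{-x}-1+x\ge\frac13\min(x^2,|x|)$, the Cauchy--Schwarz inequality and (\ref{ellbd}) imply
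\[
\bE\lambda^2\le\big[\bE\min(\lambda^2,|\lambda|)\big]^{1/2}\big[\bE\max(\lambda^2,|\lambda|^3)\big]^{1/2}\le C\epsilon^{1/4}.
\]
By Jensen's inequality, this bounds every summand in (\ref{ES}) when $j=l$ and $\|\bt-\bt^*\|\le1$. Thus $V\le C(k+n\epsilon^{1/4})$. Choose $h^4=\max(k,n\epsilon^{1/4})$, which lies in $[\sqrt n,n]$. Then (\ref{defect}) becomes
\begin{equation}\label{fine}
\delta_l(\bt)\le C\big[k^{-1/2}+\epsilon^{9/8}+\theta_l(\bt)\big]\qquad\text{for }\|\bt-\bt^*\|\le1 .
\end{equation}

\medskip\noindent{\it Step 5: the exchange.}
Keep $A=A_{\bk^+}$, and let $\bt=\bt^*+x\be_l$ with $0\le x\le k^{-1/4}$. Over this range $t_l^2$ varies by at least $k^{1/4}/C$. By (\ref{mean}), $\calE_l$ varies by at most $C/\sqrt k$. So (\ref{d3}) allows us to choose $x$ with $\theta_l(\bt)\le Ck^{-3/4}$. Stationarity at $\bt^*$ and the upper bound on the second derivative give
\[
I^{A_{\bk}}(\bt)+p(\bt)\le\Psi_{\bk}+Ck^{-1/2}.
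\]

Put $r=t_l^2/k$, and raise $t_l^2$ to $(k+1)r$. By (\ref{d3}), this increases $I^A$ by at most $r\calE_l(\bt)/2$. The value of $p_{\bk^+}$ at the new point is $p(\bt)+\psi(r)$. Since $I^A=I^{A_{\bk}}-\Delta_l$, we conclude that
\[
\Psi_{\bk^+}\le I^A(\bt)+\frac r2\calE_l(\bt)+p(\bt)+\psi(r)=I^{A_{\bk}}(\bt)+p(\bt)+\delta_l(\bt).
\]
Together with (\ref{fine}), this proves the lemma.
\end{proof}

\subsection{Completion of the Proof of Theorem \ref{main}}

Sum Lemmas \ref{up} and \ref{down} along the path, using (\ref{trivial}) for the values of $k$ that they exclude. Since
\[
\sum_{\sqrt n\le k\le n}\big[k^{-1/2}+(\sqrt n/k)^{9/8}\big]\le C\sqrt n,
\]
every prior satisfies
\begin{equation}\label{sum}
-C\sqrt n\le\Psi_{\boldsymbol 0}-\Psi_{\bn}\le C\ln n .
\end{equation}
Lemma \ref{part} gives $\Phi\le\Psi_{\bn}\le\Phi+C\ln n$, which proves (\ref{mainI}).

For (\ref{mainZ}), consider the original system, with all symbols present and $\bt=\boldsymbol 0$. Let $B=\{w:I_w>\Phi_w\}$. If $B$ is nonempty, then (\ref{restrict}), (\ref{sum}) and Lemma \ref{part} give
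\[
\bE\{I_W|W\in B\}\le\Psi_{\boldsymbol 0}(Q_B)+\ln\frac1{Q(B)}\le\bE\{\Phi_W|W\in B\}+C\ln n+\ln\frac1{Q(B)} .
\]
Multiplying by $Q(B)$ yields $\bE(I_W-\Phi_W)_+\le C\ln n$. With (\ref{mainI}), this gives $\bE|I_W-\Phi_W|\le C\sqrt n$. The Efron--Stein inequality and (\ref{ellbd}) give $\bE(F-I_W)^2\le Cn$. Finally, in the original units, $-\ln Z(\beta|\bY)=F+\beta\|\bN\|^2/2$, and the last term has mean $n/2$ and variance $n/2$. This proves (\ref{mainZ}).\qed

\section{Examples}

Theorem \ref{main} reduces each ensemble to its direct channel. We begin with hierarchical ensembles, where that channel is elementary and the result can be compared with \cite{MGS}. We then turn to ensembles without a tree structure.

We will use the following continuity bound, proved in Appendix B. If $\bX$ and $\tilde\bX$ are jointly distributed in $\mathbb R^n$, with finite second moments, and $\rho=\beta\bE\|\bX-\tilde\bX\|^2$, then
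\begin{equation}\label{cont}
|I(\bX;\bX+\bN)-I(\tilde\bX;\tilde\bX+\bN)|\le\sqrt{n\rho}+\rho/2 .
\end{equation}
By concavity of the right side, it also holds conditionally on a random codebook.

\subsection{Hierarchical Codes of Any Depth}

Let $W=(W_1,\ldots,W_d)$ be uniform, with $M_j$ choices at level $j$, and put $H_j=\sum_{i\le j}\ln M_i$. For each prefix $(w_1,\ldots,w_j)$ and each segment $l$, draw an independent standard Gaussian vector of length $n_l$ and multiply it by $\sqrt{P_{jl}}$. Segment $l$ of a codeword is the sum of these vectors over the prefixes of its message. Assume that $\sum_jP_{jl}\le P_x$. In the {\it spherical} version, each standard Gaussian vector is first rescaled to have norm $\sqrt{n_l}$.

\begin{corollary}\label{hier}
In both versions,
\[
I(\bX;\bY|\calC)=\min_{0\le j\le d}\Big\{H_j+\sum_l\frac{n_l}2\ln\Big(1+\beta\sum_{i>j}P_{il}\Big)\Big\}+O(\sqrt n+\ln d),
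\]
where the constant depends only on $L$ and an upper bound for $\beta P_x$.
\end{corollary}

\begin{proof}
The features are weighted sums of orthonormal vectors, one for each prefix. By symmetry $D_w=I(W;\bY')$ for every $w$. Put $\sigma_j^2=\sum_ls_lP_{jl}$. Revealing the first $j$ levels shows that $D_w\le H_j+\frac12\sum_{i>j}\sigma_i^2$.

Conversely, the messages that share exactly $j$ initial levels with $W$ have total mass at most $e^{-H_j}$. In the information density of the direct channel, use Jensen's inequality to average the noise at all prefixes other than those of $W$ inside the logarithm. This gives
\begin{equation}\label{Dlow}
D_w\ge\bE\min_{0\le j\le d}\Big\{H_j+\sum_{i>j}\big(\tfrac12\sigma_i^2+\sigma_iG_i\big)\Big\}-\ln(d+1),
\end{equation}
with independent standard normal variables $G_i$. For $s_l\le n_l\beta$, Doob's inequality bounds the effect of the Gaussian sums by $2\sqrt{n\beta P_x}$. Insert the two bounds in (\ref{Phi}), interchange the minima, and use (\ref{legendre}). This proves the Gaussian case.

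A standard Gaussian vector $\bG\in\mathbb R^m$ satisfies $\bE(\|\bG\|-\sqrt m)^2\le\Var(\|\bG\|^2)/m=2$. The rescaling errors at different levels are independent and centered. So the two versions are coupled with $\bE\|\bX-\tilde\bX\|^2\le2LP_x$, and (\ref{cont}) applies.
\end{proof}

Write $c(x)=\frac12\ln(1+x)$. In the notation of \cite[Secs.~5.2--5.4]{MGS}, the mutual information per symbol of the three spherical ensembles is therefore, within $O(n^{-1/2})$,
\[
\begin{array}{ll}
\min\{c(\beta P_x),\,R\}&\text{(independent codewords)},\\[2pt]
\min\{c(\beta),\,R_1+c((1-\alpha^2)\beta),\,R_1+R_2\}&\text{(superposition code)},\\[2pt]
\min\{c(\beta),\,\lambda_1R_1+\lambda_2c(\beta),\,\lambda_1R_1+\lambda_2R_2\}&\text{(tree code)}.
\end{array}
\]
Mutual information is concave in $\beta$, so the MMSE per symbol converges to twice the derivative of these expressions wherever the derivative exists. When the superposition code has two transitions, the second is at $(e^{2R_2}-1)/(1-\alpha^2)$. This agrees with Figure 1 of \cite{MGS}; the formula displayed there has a misprint in its denominator.

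\subsection{Independent Codewords and the Sharpness of Theorem \ref{main}}

Take $d=L=P_x=1$, with independent Gaussian codewords of unit variance.

\medskip\noindent{\it The order $\sqrt n$ is necessary.}
Fix $\beta$, and let $R=c(\beta)$ and $M=\lceil e^{nR}\rceil$. The function $\min\{R,\gamma/2\}+\psi(\gamma/\beta)$ has minimum $R$, attained only at $\gamma=\beta/(1+\beta)$ and $\gamma=\beta$. Its corner, $\gamma=2R$, lies strictly between these points. On a small fixed neighborhood of the corner, $n$ times this function exceeds $nR$ by a positive multiple of $n$, which outweighs the Gaussian term in (\ref{Dlow}). Outside that neighborhood the Gaussian term costs $O(1)$, because $\bE(\sigma|G|-x)_+\le\sigma^2/(4x)$. Hence $\Phi(\beta)\ge nR-O(1)$.

To bound the mutual information we use the information--density argument familiar from channel dispersion \cite{PPV}. Let $q$ be the i.i.d.\ centered Gaussian density of variance $1+1/\beta$, and let $S=\ln[P(\bY|\bX)/q(\bY)]$. This is a sum of $n$ i.i.d.\ terms with mean $R$ and variance $\beta/(1+\beta)$. The information density of the code is at most $\ln M$. It also equals $S+\zeta$, where $\zeta=\ln[q(\bY)/P(\bY|\calC)]$ and $\bE\zeta_+\le\bE e^\zeta=1$. By the central limit theorem,
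\[
I(\bX;\bY|\calC)\le\bE\min\{\ln M,S\}+1=nR-(1+o(1))\sqrt{\frac{n\beta}{2\pi(1+\beta)}} .
\]
Thus $\sqrt n$ cannot be replaced by $o(\sqrt n)$ in (\ref{mainI}), and hence not in (\ref{mainZ}) either.

\medskip\noindent{\it The minimum must be inside the expectation.}
Let $Q$ put mass $1/2$ uniformly on each of two disjoint sets of messages, of rates $R_1<c(\beta)<R_2$. Revealing the set changes any mutual information by at most $\ln2$. Therefore
\[
I(\bX;\bY|\calC)=\tfrac n2[R_1+c(\beta)]+O(\sqrt n).
\]
The usual replica formula is $\min_\gamma\{I(W;\bY')+n\psi(\gamma/\beta)\}$, with $s=n\gamma$. Up to $O(\sqrt n)$, it minimizes the average of the two functions $n[\min\{R_i,\gamma/2\}+\psi(\gamma/\beta)]$. Their unique minimizers are $\beta$ and $\beta/(1+\beta)$, respectively. That formula consequently exceeds the mutual information by a positive multiple of $n$.

\subsection{Polynomial Gaussian--Field Codes}

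The last two examples use the following consequence of Theorem \ref{main}. Consider ensembles with $L=1$ and fixed $P_x$, indexed by $m$, with $n/m\to\alpha\in(0,\infty)$. Suppose that $D_W(\lambda m)/m$ converges in $L^1$ to a constant $\mathcal D(\lambda)$ for every $\lambda\ge0$. By (\ref{d3}), these functions of $\lambda$ are $2P_x$--Lipschitz, so the convergence is uniform on compact sets, in $L^1$. Hence
\begin{equation}\label{limit}
\lim_{m\to\infty}\frac{I(\bX;\bY|\calC)}m=\min_{0<\gamma\le\beta}\{\mathcal D(\alpha\gamma)+\alpha\psi(\gamma/\beta)\}.
\end{equation}
Whenever the minimizer $\gamma^*$ is unique, the right side is differentiable in $\beta$. Concavity of the mutual information then gives
\begin{equation}\label{limitmmse}
\lim_{m\to\infty}\frac{\mmse(\beta)}n=\frac{\beta-\gamma^*}{\beta^2}.
\end{equation}

Let $W$ be uniform on $\{\pm1\}^m$ and let $K(w,w')=(w\cdot w'/m)^p$, for a fixed integer $p\ge2$. Each code symbol is then an independent $p$--spin Hamiltonian evaluated at the message. Encoders of this kind were studied by the replica method in \cite{Fyodorov,Bereyhi}.

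The feature vector is $w^{\otimes p}/m^{p/2}$, so the direct channel is the spiked tensor model. By symmetry, $D_w=I(W;\bY')$. Let $i(s)$ be the mutual information of a uniform sign in scalar Gaussian noise at signal--to--noise ratio $s$. The theorem of Lesieur {\it et al.}\ \cite{Lesieur} (see \cite{LM} for $p=2$) states, in our normalization, that $I(W;\bY')/m$ at $s=\lambda m$ converges to
\begin{equation}\label{tensor}
\mathcal D(\lambda)=\min_{0\le q\le1}\Big\{i(\lambda pq^{p-1})+\frac\lambda2\big[1-pq^{p-1}+(p-1)q^p\big]\Big\}.
\end{equation}
The tensor entries with a repeated index have total signal--to--noise ratio $O(1)$, so including them does not affect the limit. We obtain the following.

\begin{corollary}
For this ensemble, (\ref{limit}) holds for all $\alpha,\beta>0$, with $\mathcal D$ given by (\ref{tensor}). Equation (\ref{limitmmse}) holds whenever $\gamma^*$ is unique.
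\end{corollary}

\subsection{Random Projections of Stationary and Sparse Signals}

Let $W_1,W_2,\ldots$ be a real stationary ergodic process with finite variance, and let $W=(W_1,\ldots,W_m)$. Put $X_i=\ba_i\cdot W/\sqrt m$, and let $\calC$ consist of the vectors $\ba_i$. The information rate
\begin{equation}\label{rate}
\mathcal D(\lambda)=\lim_{m\to\infty}\frac1mI(W;\sqrt\lambda\,W+\bG)
\end{equation}
exists by subadditivity.

\begin{corollary}
For every such source, (\ref{limit}) holds for all $\alpha,\beta>0$, with $\mathcal D$ given by (\ref{rate}). Equation (\ref{limitmmse}) holds whenever $\gamma^*$ is unique.
\end{corollary}

\begin{proof}
First let the alphabet be finite, so that the features $W/\sqrt m$ are bounded. At $s=\lambda m$, the output of the direct channel is a block of a stationary ergodic process with finite differential entropy rate. The Shannon--McMillan--Breiman theorem for densities \cite{Barron} states that $-\frac1m\ln P(\bY')$ converges almost surely to that rate. The convergence also holds in $L^1$, because $|\ln P(\bY')|=O(m+\|\bG\|^2)$. Hence the normalized information density converges to $\mathcal D(\lambda)$ in $L^1$. So does its conditional mean $D_W(\lambda m)/m$, and (\ref{limit}) follows.

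For a general source, apply a scalar quantizer with finitely many levels and mean square error $\varepsilon$. The quantized process is stationary and ergodic. By (\ref{cont}), both $I(\bX;\bY|\calC)/m$ and $\mathcal D(\lambda)$ change by $O(\sqrt\varepsilon)$, uniformly in $m$ and in $\lambda\le\alpha\beta$. Let $\varepsilon\to0$. Equation (\ref{limitmmse}) follows from (\ref{limit}) as before.
\end{proof}

This covers stationary ergodic Markov and hidden Markov sources of finite variance, for which \cite{Truong} used the replica method. It also covers compressed measurements of the sparse signals $W_i=S_iU_i$ of \cite[Sec.~5.5]{MGS}, whenever the support sequence $\{S_i\}$ is stationary and ergodic and is independent of the Gaussian amplitudes $\{U_i\}$. No mixing assumption is needed.

\section*{Appendix A -- The Information in a New Symbol}

We prove Lemma \ref{cavity}. Drop the index $l$, put $\tau=1/r$, and let $\varphi_\tau$ be the centered normal density of variance $\tau$. Given the observations, let $\nu$ be the posterior law of $\bxi$. It is centered, has covariance $\Sigma$, and is supported on $\|\bx\|^2\le4b$. Given also $\ba$, the centered new output has density
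\[
f_{\ba}(y)=\int\varphi(y-\ba\cdot\bx)\,\nu(d\bx).
\]
Its average second moment is $1+\calE$, and its average differential entropy is $\Delta+\frac12\ln(2\pi e)$. Therefore
\[
\psi(r)+\frac r2\calE-\Delta=\bE D(f_{\ba}\|\varphi_\tau)\ge0 .
\]

For the upper bound, fix the observations and put
\[
u(\bx)=1+\|\bx\|^2-\tau,\qquad \omega=\nu\{|u|>1/4\}\le16\int u^2d\nu .
\]
For each $\bx$ in the support, $\bE_{\ba}D(\varphi(\cdot-\ba\cdot\bx)\|\varphi_\tau)\le C$. If $\omega>1/2$, convexity of relative entropy gives $\bE_{\ba}D(f_{\ba}\|\varphi_\tau)\le C\omega$, which suffices.

Otherwise, let $\nu_0\le2\nu$ be $\nu$ conditioned on $\{|u|\le1/4\}$, and let $f^0_{\ba}$ be the corresponding density. Convexity, followed by the bound of relative entropy by $\chi^2$ divergence, gives
\begin{equation}\label{chi}
\bE_{\ba}D(f_{\ba}\|\varphi_\tau)\le C\omega+\bE_{\ba}\int\frac{f^0_{\ba}(y)^2}{\varphi_\tau(y)}\,dy-1 .
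\end{equation}

For $\bx,\bx'$ in the support of $\nu_0$, write $u=u(\bx)$, $u'=u(\bx')$ and $z=\bx\cdot\bx'$. Then $z\le(\|\bx\|^2+\|\bx'\|^2)/2\le\tau-3/4$, and so $(\tau-z)^2-uu'\ge1/2$. The quantity $\bE_{\ba}\{\varphi(y-\ba\cdot\bx)\varphi(y-\ba\cdot\bx')\}$ is the value at $(y,y)$ of a centered bivariate normal density, with variances $\tau+u$, $\tau+u'$ and covariance $z$. Dividing by $\varphi_\tau(y)$ and integrating over $y$ gives
\[
\frac{\tau}{\sqrt{(\tau-z)^2-uu'}}\le\frac\tau{\tau-z}+C|uu'|\le1+\frac z\tau+C(z^2+|uu'|).
\]
Integrate this against $\nu_0\otimes\nu_0$. Because $\nu$ is centered, the integral of $z$ is $\|\int\bx\,d\nu_0\|^2\le C\omega^2$. The integral of $z^2$ is at most $4\tr\Sigma^2$, and that of $|uu'|$ is at most $2\int u^2d\nu$. The right side of (\ref{chi}) is thus at most $C[\int u^2d\nu+\tr\Sigma^2]$. Averaging over the observations proves the lemma.\qed

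\section*{Appendix B -- Continuity of the Mutual Information}

We prove (\ref{cont}). Write $I_{\bX}(\beta)=I(\bX;\bX+\bN)$, and fix $\eta>0$. Observe $\bX$ and $\tilde\bX-\bX$ in independent Gaussian noises of variances $1/[\beta(1+\eta)]$ and $\eta/[\beta(1+\eta)]$. The sum of these observations is $\tilde\bX$ in noise of variance $1/\beta$. Data processing and the independence of the noises give
\[
I_{\tilde\bX}(\beta)\le I_{\bX}(\beta(1+\eta))+I_{\tilde\bX-\bX}(\beta(1+1/\eta))\le I_{\bX}(\beta)+\frac{n\eta}2+\Big(1+\frac1\eta\Big)\frac\rho2 .
\]
The last step uses the I--MMSE relation, with the MMSE bounded by $n/\beta$ in the first term and by the signal energy in the second. Take the infimum over $\eta$, and then exchange the roles of $\bX$ and $\tilde\bX$.\qed

\end{document}
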